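\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\mR{\mathbb{R}}
\def\mE{\mathbb{E}}
\def\mP{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{The convergence rate of ratio consensus\\ on transitive expanders of growing degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how far the computable second-moment bound of Gerencs\'er \cite{G} is from the almost sure convergence rate of ratio consensus. The setting is asynchronous gossip on vertex-transitive expanders whose degree tends to infinity, with a fixed splitting rule in which the share kept by the sender is bounded away from zero. Both quantities are given asymptotically by one explicit function $F(q)$, built from the rule and from the $\ell^q$ norm of the heat kernel. The bound corresponds to $F(2)$, and the true rate to the minimum of $F$ on $[1,2]$. Within this class the bound can be improved by a factor of at most $2$, and the constant $2$ is best possible. The bound is asymptotically exact for the three protocols simulated in \cite{G}, but can fail to be so with three recipients per message. We also construct two sequences of graphs with the same nonzero eigenvalues whose rates, normalized by the network size, have different limits.
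\end{abstract}

\section{Introduction}

\emph{Push-sum} \cite{KDG} and its extension, \emph{weighted gossip} \cite{BBTTV}, compute an average over a network by one-way communication. Every node holds a value and a weight, passes shares of both to its neighbors, and uses their quotient as its estimate. Such schemes are known as \emph{ratio consensus} algorithms.

Gerencs\'er and Gerencs\'er \cite{GG} identified their almost sure (a.s.) convergence rate as the second Lyapunov exponent $\lambda_2$ of the update matrices. Lyapunov exponents cannot be computed in general \cite{TB}. Building on Iutzeler et al.\ \cite{ICH}, Gerencs\'er \cite{G} proved the bound $\lambda_2\le\eta_2/2$, where $\eta_2$ is obtained from the expected tensor square of one update. He showed that higher even tensor powers give no improvement, and found the bound close to the simulated rate for three gossip protocols. Gerencs\'er and Kornyik developed the second-moment method further for synchronous gossip, in particular on transitive graphs \cite{GK1}, and for Markovian updates \cite{GK2}.

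The purpose of this paper is to find out how much the second moment loses. We give an asymptotically exact formula for $\lambda_2$ for asynchronous gossip with a fixed splitting rule on vertex-transitive graphs, directed or not, with growing degree and with spectral gap bounded below. No relation between the degree and the number of nodes is required. The formula shows that the optimal moment exponent can lie strictly between $1$ and $2$.

Part of the answer has precedents in mean-field models. Cook and Derrida \cite{CD} predicted that the Lyapunov exponent of large sparse random matrices can be governed by a fractional moment. For kinetic equations, where the number of particles is infinite from the start, the function $\sigma$ below and its minimizer are known to determine the scaling of solutions \cite{BL,BKM}. These works suggest our formula in the special case of complete graphs. For the related averaging process, fragmentation of mass was used in \cite{CDSZ}, and mean square mixing on random regular graphs was studied in \cite{CQS}.

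Here time tends to infinity first, on a fixed network. The network then enters the formula, through more than its eigenvalues. The main difficulty is the lower bound on $\lambda_2$, since the error vector has entries of both signs and persistent cancellation has to be ruled out.

\section{Technical setup and main result}

Let $G$ be a vertex-transitive directed graph on $p$ nodes, without loops or multiple edges, with in- and out-degree $d$. An undirected edge counts as two directed ones. Put $P^{ji}=1/d$ if $i\to j$ and $P^{ji}=0$ otherwise, and let
$$
J=\one\one^\top/p,\qquad \gamma=1-\max\{x^\top Px:\ x\perp\one,\ \|x\|_2=1\}.
$$

A \emph{splitting rule} is a random vector $\xi=(\xi_0,\dots,\xi_m)$, $m\ge1$, of positive numbers with sum $1$. To send a \emph{message}, node $i$ picks a uniform ordered tuple $j_1,\dots,j_m$ of distinct out-neighbors and an independent copy of $\xi$. It keeps the share $\xi_0$ and passes $\xi_k$ to $j_k$. The update matrix is
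$$
A=I+be_i^\top,\qquad b=\sum_{k=1}^m\xi_k(e_{j_k}-e_i),
$$
and we call $b$ the \emph{message vector}. Let $(A_n)$ be i.i.d.\ updates with uniform senders. The algorithm is $x_n=A_nx_{n-1}$, $w_n=A_nw_{n-1}$, $w_0=\one$. The following is in force throughout.

\begin{assumption}\label{ass}
The splitting rule is fixed, $\xi_0$ is bounded away from $0$, and $\mE\log\min_k\xi_k>-\infty$. The graph runs through a sequence of vertex-transitive graphs with $d\to\infty$ and $\gamma\ge\gamma_0>0$.
\end{assumption}

Let $\bar x=\one^\top x_0/p$ and $N_n=A_n\cdots A_1(I-J)$. Then $x_n^i/w_n^i-\bar x=e_i^\top N_nx_0/w_n^i$. We have $w_n^i\le p$, and $1/w_n^i$ is sub-exponential by \cite[Lemma 10]{G}. Hence, by Oseledec's theorem, for Lebesgue-almost every $x_0$,
$$
\lim_{n\to\infty}\frac1n\log\sum_{i=1}^p\Big|\frac{x_n^i}{w_n^i}-\bar x\Big|=\lim_{n\to\infty}\frac1n\log\|N_n\|=\lambda_2\quad\text{a.s.}
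$$
The main theorem of \cite{G} states that $\lambda_2\le\eta_2/2<0$, where
\begin{equation}\label{eq:eta}
\eta_2=\log\rho\big(\mE(A_1^{\otimes2})(I-J)^{\otimes2}\big)=\lim_{n\to\infty}\frac1n\log\mE\|N_n\|_F^2 .
\end{equation}
The second equality follows from \cite[Lemma 11]{G} and $\|\mE N_n^{\otimes2}\|\le\mE\|N_n\|_F^2$.

Our formula has two ingredients. The first depends only on the rule:
$$
S(q)=\mE\sum_{k=0}^m\xi_k^q-1,\qquad \sigma(q)=\frac{S(q)}q .
$$
On $[1,\infty)$ the function $S$ is bounded, strictly convex and decreasing, with $S(1)=0$. So $\sigma$ decreases strictly up to a unique minimizer $q_*>1$ and increases strictly afterwards. Set $q_0=\min\{q_*,2\}$ and $\theta=\mE(1-\xi_0)$. Bernoulli's inequality gives $\sigma>-\theta$.

The second ingredient describes the mean dynamics $H_t=e^{\theta t(P-I)}$:
$$
\kappa_q(t)=\|(H_t-J)e_1\|_q,\qquad \beta(q)=\sup_{t>0}\frac1t\log\frac{\kappa_q(t)}2 .
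$$
The function $\beta$ is non-positive and non-increasing. We have $\beta(2)\le-\theta\gamma$, with equality for undirected graphs.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} be satisfied and put $F(q)=\max\{\sigma(q),\beta(q)\}$. Then
$$
p\lambda_2=\min_{1\le q\le2}F(q)+o(1),\qquad \frac{p\eta_2}2=F(2)+o(1).
$$
\end{theorem}

The minimum exists by lower semicontinuity, and it is attained in $[q_0,2]$ by monotonicity. Only $p\times p$ matrices and a finite time horizon are needed to approximate it. Indeed, $\kappa_q(t+T)\le p\kappa_q(T)\kappa_q(t)$, so restricting the supremum to $t\le T$ changes $\beta(q)$ by at most $\log(2p)/T$.

\begin{corollary}\label{cor:two}
Under Assumption \ref{ass} the following hold.
\begin{itemize}
\item[(i)] $1\le\dfrac{\lambda_2}{\eta_2/2}\le\dfrac{\sigma(q_0)}{\sigma(2)}+o(1)$, and $\dfrac{\sigma(q_0)}{\sigma(2)}<2$.
\item[(ii)] On complete graphs the ratio tends to $\sigma(q_0)/\sigma(2)$. For the rule $\xi_k=1/(m+1)$, this limit tends to $2$ as $m\to\infty$.
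\item[(iii)] The ratio tends to $1$ if and only if $q_*\ge2$ or $\liminf\beta(2)\ge\sigma(2)$.
\end{itemize}
\end{corollary}

Positive constants $c,C$ may depend on the rule, on $\gamma_0$, and on fixed exponents and rates $q,r,v,w$. They do not depend on the graph, the initial vector, or the block length $\tau$ used below, unless a subscript says so. The symbol $o(1)$ refers to $d\to\infty$ with all such parameters fixed, and is uniform in the initial vector.

\section{Local structure of the products}

We pass to continuous time, letting every node send messages at rate $1$. Let $\Phi_{s,t}$ be the product of the updates in $(s,t]$, and put $\Phi_t=\Phi_{0,t}$ and $X_t=\Phi_tx$. The number of messages is Poisson with mean $pt$. Hence the top Lyapunov exponent on $\one^\perp$ is $p\lambda_2$, and by \eqref{eq:eta}
\begin{equation}\label{eq:poisson}
\lim_{t\to\infty}\frac1t\log\mE\|\Phi_t(I-J)\|_F^2=p(e^{\eta_2}-1).
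\end{equation}
Also $\mE\Phi_t=H_t$. We start with a crude estimate that is uniform in the graph.

\begin{lemma}\label{lem:crude}
Let $r\ge1$, $x\ne0$, and let $V_t$ be the total variation of $\log\|X_s\|_r$ over $s\in[0,t]$. Then $\mE e^{\alpha V_t}\le e^{C_\alpha t}$ for every $\alpha>0$.
\end{lemma}

The proof is in the Appendix. Next, for $1<q\le2$ recall the elementary inequality
\begin{equation}\label{eq:elem}
|a+h|^q\le|a|^q+q|a|^{q-1}\sgn(a)h+2|h|^q .
\end{equation}
It gives the von Bahr--Esseen bound \cite{vBE}: the $q$-th moment of a martingale started at $0$, in discrete time or of compensated jump type, is at most twice the expected sum of the $q$-th powers of its jumps.

For a matrix $Q$ and a time $T$, the process $Y_s=QH_{T-s}X_s$ is such a martingale. A message from $i$ makes it jump by $X_{s-}^iQH_{T-s}b$. Summing over coordinates, for $s_0\le s_1\le T$ and any stopping time $\zeta$ we get
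\begin{equation}\label{eq:mart}
\mE\|Y_{s_1\wedge\zeta}-Y_{s_0\wedge\zeta}\|_q^q\le2\int_{s_0}^{s_1}\sup_b\|QH_{T-s}b\|_q^q\ \mE\big(\|X_s\|_q^q;\ \zeta>s\big)\,ds .
\end{equation}
Since $b\perp\one$ and $\|b\|_1\le2$, and since $P$ and $H_t$ are commuting contractions of $\ell^q$,
\begin{equation}\label{eq:b}
\|H_tb\|_q\le2\kappa_q(t),\qquad \|PH_tb\|_q\le2\min\{\kappa_q(t),d^{1/q-1}\}.
\end{equation}

Over bounded times, the columns and rows of $\Phi_t$ are described by two branching systems, each started from one particle of weight $1$.
\begin{itemize}
\item In the \emph{fragmentation} $W(t)$, every particle splits at rate $1$ into $m+1$ particles, in the proportions $\xi$.
\item In the \emph{dual system} $W'(t)$, every particle multiplies its weight by a copy of $\xi_0$ at rate $1$. For each $k\ge1$, it also produces at rate $1$ a child whose weight is its own times a copy of $\xi_k$. Particle $u$ has a position $i_u$. The root is at node $1$, and each child is at an independent uniform in-neighbor of its parent's position.
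\end{itemize}
Viewing $W,W'$ as lists of weights, we have $\mE\|W(t)\|_q^q=\mE\|W'(t)\|_q^q=e^{tS(q)}$.

\begin{lemma}\label{lem:local}
Fix $\tau>0$.
\begin{itemize}
\item[(a)] Under a suitable coupling, with probability $1-o(1)$ the nonzero entries of $\Phi_te_i$ are $W(t)$ for all $t\le\tau$. If $\|x\|_2\le1$, then $\mE\sum_{j:\Phi_\tau^{ji}>0}|X_\tau^j-\Phi_\tau^{ji}x^i|=o(1)$.
\item[(b)] Uniformly over message vectors $b,b'$ with disjoint supports, the joint law of $\Phi_\tau b,\Phi_\tau b'$ is within $o(1)$ of the product law in total variation.
\item[(c)] Under a suitable coupling, with probability $1-o(1)$ the $i_u$ are distinct and $e_1^\top\Phi_\tau=\sum_uW'_u(\tau)e_{i_u}^\top$. The number of nonzero entries of this row has fourth moment at most $C_\tau$.
\end{itemize}
\end{lemma}

The proof is in the Appendix. We need two facts on homogeneous fragmentations from \cite{Bertoin}. For $1<q<q_*$, the martingale $e^{-tS(q)}\|W(t)\|_q^q$ has an a.s.\ positive limit. Moreover, $t^{-1}\log\|W(t)\|_\infty\to\sigma(q_*)$ a.s. Using the first if $q_*>2$ and the second otherwise, we obtain
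\begin{equation}\label{eq:typical}
\liminf_{t\to\infty}t^{-1}\log\|W(t)\|_2\ge\sigma(q_0)\quad\text{a.s.}
\end{equation}

\begin{lemma}\label{lem:dual}
If $q=2$ or $q_*<q<2$, then $\mE\|W'(t)\|_2^q\ge ce^{tS(q)}$.
\end{lemma}

\begin{proof}
Only $q_*<q<2$ needs an argument. Let $Z=\sum_u(W'_u)^{q_*}$ and $a=q/q_*\in(1,2)$. By \eqref{eq:elem},
$$
\tfrac d{dt}\mE Z^a\le aS(q_*)\,\mE Z^a+Ce^{tS(q)} .
$$
As $aS(q_*)=q\sigma(q_*)<S(q)$, this gives $\mE\|W'(t)\|_{q_*}^q\le Ce^{tS(q)}$. Choose $\alpha\in(0,1)$ with $1/q=\alpha/q_*+(1-\alpha)/2$. H\"older's inequality yields
$e^{tS(q)}\le(\mE\|W'(t)\|_{q_*}^q)^\alpha(\mE\|W'(t)\|_2^q)^{1-\alpha}$, and the claim follows.
\end{proof}

\section{Contraction of fractional moments}

\begin{lemma}\label{lem:block}
For fixed $1<q\le2$ and $\tau>0$,
$$
\mE\|X_\tau\|_q^q\le\big(Ce^{\tau S(q)}+o(1)\big)\|x\|_q^q+C_\tau\|Px\|_q^q .
$$
\end{lemma}

\begin{proof}
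Let $\phi=e_1^\top\Phi_\tau$, and let $y$ be $x$ permuted by an independent uniform automorphism of $G$. By transitivity, for every $i$,
$$
\mE\|X_\tau\|_q^q=p\,\mE|\phi y|^q,\qquad p\,\mE|y^i|^q=\|x\|_q^q,\qquad p\,\mE|(Py)^i|^q=\|Px\|_q^q .
$$
The event that the coupling of Lemma \ref{lem:local}(c) fails contributes at most $\mE(\|\phi\|_1^q;\text{failure})\|x\|_q^q$. This is $o(1)\|x\|_q^q$, because the entries of $\phi$ are at most $1$.

On the complementary event $\phi y=\sum_uW'_uy^{i_u}$. Condition on $y$, the genealogy and the weights, and reveal the positions in order of birth. If $u^-$ is the parent of $u$, the variables $y^{i_u}-(Py)^{i_{u^-}}$ are martingale differences. By the von Bahr--Esseen bound, their weighted sum and the root term contribute at most $C\mE\|W'\|_q^q\|x\|_q^q$. The remaining sum $\sum_uW'_u(Py)^{i_{u^-}}$ contributes at most $C\mE\|W'\|_1^q\|Px\|_q^q$.
\end{proof}

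\begin{proposition}\label{prop:upper}
Fix $1<q\le2$ and $v>\limsup F(q)$. For all large $d$ and all $x\perp\one$, we have $\sup_te^{-qvt}\mE\|X_t\|_q^q<\infty$. In particular $p\lambda_2\le v$.
\end{proposition}

\begin{proof}
Put $a(T)=\sup_{t\le T}e^{-qvt}\mE\|X_t\|_q^q$, which is finite. We have $\|H_tx\|_q\le2\|x\|_1e^{\beta(q)t}$. Thus \eqref{eq:mart} with $Q=P$ and \eqref{eq:b} give
$$
e^{-qvt}\mE\|PX_t\|_q^q\le C_x+Ca(t)\int_0^\infty e^{-qvs}\min\{e^{q\beta(q)s},d^{1-q}\}\,ds=C_x+o(1)a(t),
$$
by dominated convergence. Choose $\tau$ so that the term $Ce^{\tau S(q)}$ in Lemma \ref{lem:block} is at most $\frac12e^{qv\tau}$. The Markov property then yields $a(T)\le a(\tau)+(\frac12+o(1))a(T)+C_{x,\tau}$ for all $T$. So $a$ is bounded when $d$ is large. The last claim follows by Jensen's inequality.
\end{proof}

\section{The matching lower bound}

Fix $1<q\le2$ and a rate $v$. In this section $x\perp\one$ and $\|x\|_q=1$. Consider the event
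$$
\cR=\{\|X_n\|_q\le e^{vn}\text{ for all integers }n\ge0\}.
$$
It suffices to show that $\cR$ is unlikely for every $x$. This reduction is a form of the Pliss lemma; a similar one is used for branching-selection systems in \cite{BG}.

\begin{lemma}\label{lem:pliss}
$p\lambda_2\ge v-C\sup_x\mP_x(\cR)^{1/2}$.
\end{lemma}

\begin{proof}
Assume $p\lambda_2<v$. Put $Z_n=\log\|X_n\|_q-vn$ and $R_n=\sup_{k\ge n}Z_k$. Then $\liminf(R_0-R_n)/n\ge v-p\lambda_2$ a.s. We have $0\le R_n-R_{n+1}\le|Z_n-Z_{n+1}|$, and this difference vanishes unless $\cR$ occurs for the process restarted from $X_n/\|X_n\|_q$. By Lemma \ref{lem:crude} and Cauchy--Schwarz, its mean is at most $C\sup_x\mP_x(\cR)^{1/2}$. Sum over $n$ and apply Fatou's lemma.
\end{proof}

To control cancellations we extract independent signs from the dynamics. On an interval $[n,n+1]$, generate \emph{proposed} messages at twice the usual rate and accept each by a fair coin. Call a proposal \emph{isolated} if it shares no node with another proposal in the interval. Let $i_l,b_l$ be the senders and vectors of the isolated proposals. Then
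\begin{equation}\label{eq:signs}
X_{n+1}=y+\frac12\sum_l\eps_lX_n^{i_l}b_l ,
\end{equation}
where $y$ is determined by $X_n$, the proposals and the other coins. Given these, the $\eps_l$ are independent uniform signs.

Each node takes part in proposals at rate $2(m+1)$ and sends at most one isolated proposal. So by the Mecke formula \cite{LP}, for every set $E$ of message vectors,
\begin{equation}\label{eq:isolated}
\mP(i\text{ sends an isolated proposal with vector in }E)\ge e^{-2(m+1)^2}\,\mP(b\in E\mid\text{sender }i).
\end{equation}
We also use the Poincar\'e inequality for a Poisson process with intensity $\mu$ \cite{LP}. It states that $\operatorname{Var}f\le\mE\int(D_zf)^2\mu(dz)$, where $D_zf$ is the change in $f$ when the point $z$ is added.

The first estimate for $\cR$ deals with vectors that have no large entry.

\begin{lemma}\label{lem:flat}
Let $q=2$ or $q_*<q<2$. For fixed $\tau$ and all large $d$,
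\begin{equation}\label{eq:lowmoment}
\mE\|X_{\tau+1}\|_q^q\ge ce^{\tau S(q)} .
\end{equation}
If $v<\sigma(q)$, then $\mP_x(\cR)\le C\|x\|_\infty^{q-1}$ for all large $d$.
\end{lemma}

\begin{proof}
Let $\phi_j$ be row $j$ of $\Phi_{1,\tau+1}$, and use \eqref{eq:signs} with $n=0$. Let $\chi_{ji}$ indicate that $i$ sends an isolated proposal with $1-\xi_0\ge\theta$ and with no recipient in the support of $\phi_j$. Its vector then satisfies $|\phi_jb|\ge\theta\phi_j^i$. By symmetry and convexity, dropping $y$ does not increase the $q$-th moment. The inequalities of Khintchine and Jensen therefore give
$$
\mE|X_{\tau+1}^j|^q\ge c\,\mE\Big(\sum_i\chi_{ji}(\phi_j^ix^i)^2\Big)^{q/2}\ge c\,\mE\,\|\phi_j\|_2^{q-2}\sum_i\chi_{ji}(\phi_j^i)^2|x^i|^q .
$$
Let $E_j$ be the event that $\phi_j$ has at most $d/(2m)$ nonzero entries. On $E_j$ we have $\mE(\chi_{ji}\mid\phi_j)\ge c$ by \eqref{eq:isolated}. Sum over $j$. By transitivity the coefficient of $|x^i|^q$ does not depend on $i$, so
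$\mE\|X_{\tau+1}\|_q^q\ge c\,\mE(\|\phi_1\|_2^q;E_1)$.
Lemmas \ref{lem:local}(c) and \ref{lem:dual} now give \eqref{eq:lowmoment}.

If $v<\sigma(q)$, we can thus fix an integer $n$ such that $f=\|X_n\|_q^q$ has mean at least $2e^{qvn}$ for all large $d$. Adding a message from $i$ at time $s$ changes $X_n$ by $X_s^i\Phi_{s,n}b$, whose $\ell^1$ norm is at most $2|X_s^i|$. So $f$ changes by at most $C|X_s^i|R^{q-1}$, where $R=\sup_{s\le n}\|X_s\|_4$. The Poincar\'e inequality and Lemma \ref{lem:crude} yield
$$
\operatorname{Var}f\le C\,\mE\Big(R^{2q-2}\int_0^n\|X_s\|_2^2\,ds\Big)\le C\|x\|_4^{2q-2}\le C\|x\|_\infty^{q-1}.
$$
Chebyshev's inequality completes the proof.
\end{proof}

A large entry prevents fast decay in two ways. The first is through its own fragments.

\begin{lemma}\label{lem:spike}
Let $q=2$, $v<\sigma(q_0)$ and $\delta>0$. Then $\mP_x(\cR)=o(1)$, uniformly over $\|x\|_\infty\ge\delta$.
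\end{lemma}

\begin{proof}
Given $\eps>0$, use \eqref{eq:typical} to choose an integer $\tau$ with $\mP(\delta\|W(\tau)\|_2\ge2e^{v\tau})\ge1-\eps$. Lemma \ref{lem:local}(a), applied at a node with $|x^i|\ge\delta$, gives $\mP(\|X_\tau\|_2\le e^{v\tau})\le\eps+o(1)$.
\end{proof}

The second is through the mean flow $H_tb$ of its messages. To show that the rest of the vector is unlikely to cancel this flow, we use an estimate of Littlewood--Offord type, proved in the Appendix.

\begin{lemma}\label{lem:LO}
Let $y,z_l\in\mR^p$ with $\sum_l\min\{\|z_l\|_q^2,1\}\ge K$, and let $\eps_l$ be independent uniform signs. Then $\mP(\|y+\sum_l\eps_lz_l\|_q<c)\le C/\sqrt K$.
\end{lemma}

\begin{lemma}\label{lem:wave}
Suppose that $\max\{v,\sigma(q)\}<w<\liminf\beta(q)$ for a fixed $w$, and let $\delta>0$. Then $\mP_x(\cR)=o(1)$, uniformly over $\|x\|_2\ge\delta$.
\end{lemma}

\begin{proof}
For large $d$ there is a first time $t$ with $\kappa_q(t)=2e^{wt}$. Thus
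\begin{equation}\label{eq:first}
\kappa_q(s)\le2e^{ws}\quad(0\le s\le t).
\end{equation}
The exponential series gives $\kappa_q(s)\le e^{-\theta s}+2d^{1/q-1}$. Since $w>-\theta$, we get $e^{wt}\le2d^{1/q-1}$, so $t\to\infty$. Fix a large integer $K$ and a block length $\tau$. We may assume $t\ge\tau$.

\emph{Step 1: many senders.} We claim that there is $\delta_1>0$, depending on $\delta$ and $K$, and a deterministic integer $n$, such that
\begin{equation}\label{eq:many}
\sum_ia_i\ge K,\qquad a_i=\min\{|X_n^i|^2/\delta_1^2,1\},
\end{equation}
with probability at least $1-1/K-o(1)$. If $\|x\|_\infty\le\delta/\sqrt K$, take $n=0$ and any $\delta_1\le\delta/\sqrt K$. Otherwise choose $n$, and then $\delta_1$, so that with probability at least $1-1/K$ the list $W(n)$ has $K$ weights above $2\delta_1\sqrt K/\delta$. Apply Lemma \ref{lem:local}(a) at the largest entry of $x$.

\emph{Step 2: the effect of one message.} Define the random matrix
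$$
B=e^{-wt}H_{t-\tau}\Phi_{n+1,n+1+\tau},\qquad \mE B=e^{-wt}H_t .
$$
Interpolation between $\ell^1$ and $\ell^2$ gives $\|H_s-J\|_{q\to q}\le2e^{-2(1-1/q)\theta\gamma_0s}$. For a message from $i$ we have $\mE b=\theta(P-I)e_i$, and hence
$$
(H_t-J)e_i=-\int_0^\infty(H_s-J)H_t\,\mE b\;ds .
$$
It follows that $\mE\|H_tb\|_q\ge\|H_t\mE b\|_q\ge c_1\kappa_q(t)=2c_1e^{wt}$ for a constant $c_1>0$. Call $b$ \emph{useful} if $\|H_tb\|_q\ge c_1e^{wt}$. Since always $\|H_tb\|_q\le4e^{wt}$, a message from any node is useful with probability at least $c_1/4$.

Now fix a useful $b$. By Lemma \ref{lem:local}(a), $\mE\|\Phi_sb\|_q^q\le4e^{sS(q)}+o(1)$ for $s\le\tau$. So \eqref{eq:mart}, \eqref{eq:b} and \eqref{eq:first} imply
$$
\mE\|Bb\|_q^q\le C+C\int_0^\tau e^{q(\sigma(q)-w)s}ds+o(1)\le C
$$
for large $d$. On the other hand $\mE\|Bb\|_q\ge c_1$. The Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
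\mP(\|Bb\|_q\ge c_1/2)\ge c ,
\end{equation}
with $c$ independent of $\tau$.

\emph{Step 3: cancellation is unlikely.} Condition on an $X_n$ satisfying \eqref{eq:many}, and use \eqref{eq:signs}. Let $L_1$ be the sum of $a_{i_l}$ over the useful isolated proposals. By \eqref{eq:isolated}, $\mE L_1\ge c\sum_ia_i$. An added proposal creates at most one term of $L_1$ and removes at most $m+1$. Each term is removed by a set of proposals of total intensity at most $2(m+1)^2$. The Poincar\'e inequality thus gives $\operatorname{Var}L_1\le C\sum_ia_i$, so $L_1\ge cK$ except with probability $C/K$.

Let $L_2$ be the part of $L_1$ coming from the proposals with $\|Bb_l\|_q\ge c_1/2$. The matrix $B$ is independent of the proposals, and the $b_l$ have disjoint supports. Given the proposals, $L_2$ has mean at least $cL_1$ by \eqref{eq:PZ}, and variance at most $L_1+o(1)L_1^2$ by Lemma \ref{lem:local}(b). Hence $L_2\ge cK$ except with probability $C/K+o(1)$.

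Finally, condition on $B$, the proposals and the coins of the non-isolated proposals. Apply Lemma \ref{lem:LO} to $z_l=2X_n^{i_l}Bb_l/(c_1\delta_1)$. Together with Step 1, this gives
\begin{equation}\label{eq:notsmall}
\mP(\|BX_{n+1}\|_q<c\delta_1)\le C/\sqrt K+o(1).
\end{equation}

\emph{Step 4: $\cR$ forces cancellation.} Let $\zeta$ be the first integer $k$ with $\|X_k\|_q>e^{vk}$, so that $\cR=\{\zeta=\infty\}$. By Lemma \ref{lem:crude}, $\mE(\|X_s\|_q^q;\zeta>s)\le Ce^{qvs}$ for all real $s\ge0$. Put $T=n+1+t$, $s_0=n+1+\tau$ and $Y_s=H_{T-s}X_s$. Then $Y_T=X_T$ and $Y_{s_0}=e^{wt}BX_{n+1}$. By \eqref{eq:mart}, \eqref{eq:b} and \eqref{eq:first},
$$
\mE(\|Y_{s_0}\|_q^q;\cR)\le Ce^{qvT}+C\int_{s_0}^Te^{qw(T-s)}e^{qvs}ds\le Ce^{qwt}e^{-q(w-v)\tau},
$$
where we used $v<w<0$ and $t\ge\tau$. Markov's inequality and \eqref{eq:notsmall} now yield
$$
\mP_x(\cR)\le C/\sqrt K+C\delta_1^{-q}e^{-q(w-v)\tau}+o(1).
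$$
Let $d\to\infty$, then $\tau\to\infty$, then $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Since $-1\le F\le0$, it suffices to consider subsequences along which $F(2)$ converges, $\min F\to\bar v$, and a minimizer converges to some $\bar q\in[q_0,2]$.

For the upper bound take $q=\min\{\bar q+\eps,2\}$. Monotonicity of $\beta$ gives $\limsup F(q)\le\max\{\sigma(q),\bar v\}$, and $\sigma(\bar q)\le\bar v$. Applying Proposition \ref{prop:upper} and letting $\eps\to0$, we get $\limsup p\lambda_2\le\bar v$.

For the lower bound fix $v<\bar v$. By Lemma \ref{lem:pliss}, it is enough to find $q$ with $\sup_x\mP_x(\cR)\to0$. As $\bar v\ge\sigma(q_0)$, there are three cases.
\begin{itemize}
\item If $\bar v=\sigma(q_0)$, take $q=2$. Use Lemma \ref{lem:flat} when $\|x\|_\infty<\delta$ and Lemma \ref{lem:spike} otherwise, and let $\delta\to0$ after $d\to\infty$.
\item If $\sigma(q_0)<\bar v\le\sigma(2)$, then $q_*<2$. Take $q\in(q_*,2)$ with $v<\sigma(q)<\bar v$. Since $F(q)\ge\min F$, we have $\liminf\beta(q)\ge\bar v$. Use Lemma \ref{lem:flat} when $\|x\|_\infty<\delta$ and Lemma \ref{lem:wave} otherwise, and again let $\delta\to0$.
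\item If $\bar v>\sigma(2)$, take $q=2$. Then $\liminf\beta(2)\ge\bar v$, and Lemma \ref{lem:wave} with $\delta=1$ covers every $x$.
\end{itemize}
This proves the formula for $\lambda_2$.

Let $\Lambda=p(e^{\eta_2}-1)$ be the exponent in \eqref{eq:poisson}. Proposition \ref{prop:upper} gives $\Lambda/2\le F(2)+o(1)$. Iterating \eqref{eq:lowmoment} with $q=2$ and large $\tau$ gives $\Lambda/2\ge\sigma(2)-o(1)$. Also $\Lambda/2\ge p\lambda_2\ge\beta(2)-o(1)$, because $\min F\ge\beta(2)$. Hence $\Lambda=2F(2)+o(1)$, and $p\eta_2=\Lambda+O(1/p)$.
\end{proof}

\section{Optimizing the moment exponent $q$}

\begin{proof}[Proof of Corollary \ref{cor:two}]
Since $F(2)\le\max\{\sigma(2),-\theta\gamma_0\}<0$, the ratio equals $\min F/F(2)+o(1)$. Put $a=\sigma(q_0)/\sigma(2)\ge1$. Then $\min F\ge\max\{\sigma(q_0),\beta(2)\}\ge aF(2)$. As $S$ decreases, $a\le2/q_0<2$. This proves (i).

On complete graphs $\kappa_q(t)\le2e^{-\theta t}$, so $F=\sigma$. For equal splitting $S(q)=(m+1)^{1-q}-1$. Thus $a\ge\sigma(q)/\sigma(2)\to2/q$ as $m\to\infty$, for every $q\in(1,2]$. This proves (ii).

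If $q_*\ge2$, then $F$ is non-increasing. If $\liminf\beta(2)\ge\sigma(2)$, then $\min F\ge\beta(2)=F(2)-o(1)$. Otherwise $q_*<2$, and $\beta(2)\le\sigma(2)-\eps$ along a subsequence for some $\eps>0$. H\"older's inequality and $\kappa_1\le2$ give $\beta(q)\le2(1-1/q)\beta(2)$. So for a fixed $q$ slightly below $2$, the difference $F(2)-F(q)$ stays above a positive constant along this subsequence. This proves (iii).
\end{proof}

Consider the protocols of \cite{G}. With one recipient, $\sigma(2)=\sigma(3)=-\mE\xi_0\xi_1$, so $2<q_*<3$. This covers the reference gossip and the slowed gossip. In general, $q_*\ge2$ exactly when $2S'(2)-S(2)\le0$. For two-way randomized gossip,
$$
S(q)=2^{-q}\Big(1+\frac2{q+1}\Big)-1,\qquad 2S'(2)-S(2)=\frac{17}{36}-\frac56\log2<0 .
$$
So under Assumption \ref{ass} the bound is asymptotically exact for all three protocols.

In contrast, the rule $(\frac12,\frac16,\frac16,\frac16)$ has $2S'(2)-S(2)=\frac23-\frac12\log2-\frac16\log6>0$, so its bound is not asymptotically exact on complete graphs. The loss grows slowly with the number of recipients. For equal splitting with $m=9$, $99$ and $9999$, the limiting ratio on complete graphs is about $1.05$, $1.22$ and $1.44$.

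We turn to the role of the network. On sufficiently dense undirected graphs only the spectral gap matters.

\begin{proposition}\label{prop:dense}
Under Assumption \ref{ass}, if the graphs are undirected and $d/p^{2/q_0-1}\to\infty$, then
$$
p\lambda_2=\max\{\sigma(q_0),-\theta\gamma\}+o(1).
$$
\end{proposition}

\begin{proof}
Write $v$ for the maximum and $q=q_0$. Clearly $\min F\ge v$. Conversely,
$$
(H_t-J)e_1=e^{-\theta t}(I-J)e_1+\theta\int_0^te^{-\theta(t-s)}H_s(P-J)e_1\,ds ,
$$
and $\|H_s(P-J)e_1\|_q\le p^{1/q-1/2}d^{-1/2}e^{-\theta\gamma s}\le o(1)e^{vs}$. Since $v\ge\sigma(q_0)>-\theta$, we obtain $\kappa_q(t)\le(1+o(1))e^{vt}$ uniformly in $t$. So $F(q_0)\le v$ for large $d$.
\end{proof}

On sparser graphs the eigenvalues no longer suffice. Fix a prime $\ell\equiv1\pmod4$. Let $\Gamma$ run through the non-bipartite $(\ell+1)$-regular Ramanujan Cayley graphs of \cite{LPS}, with $n\to\infty$ nodes. Their nontrivial adjacency eigenvalues are at most $2\sqrt\ell$ in absolute value. Form $\Gamma[h]$ by replacing each node with $h$ copies and each edge with a complete bipartite graph.

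The graph $\Gamma[h]$ is vertex-transitive of degree $(\ell+1)h$. The nonzero eigenvalues of its matrix $P$, with multiplicities, do not depend on $h$. Put
$$
\beta_\ell(q)=-\theta\Big(1-\frac{\ell^{1/q}+\ell^{1-1/q}}{\ell+1}\Big),
$$
which decreases strictly on $[1,2]$. The Alon--Boppana bound gives $-\theta\gamma\to\beta_\ell(2)$.

\begin{proposition}\label{prop:tree}
For a rule as in Assumption \ref{ass}, if $h\to\infty$ and $\log h=o(\log n)$, then on $\Gamma[h]$
$$
p\lambda_2\to\min_{1\le q\le2}\max\{\sigma(q),\beta_\ell(q)\}.
$$
\end{proposition}

\begin{proof}
By monotonicity, it suffices to show $\beta(q)\to\beta_\ell(q)$ for each $q\in(1,2)$. Let $\kappa_q^\Gamma$ be the heat kernel norm of $\Gamma$. Splitting $e_1$ into its average over the $h$ copies and the remainder gives
\begin{equation}\label{eq:blow}
h^{1/q-1}\kappa_q^\Gamma(t)\le\kappa_q(t)\le(1+o(1))e^{-\theta t}+h^{1/q-1}\kappa_q^\Gamma(t).
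\end{equation}
We estimate $\kappa_q^\Gamma$ through the covering tree, following the approach of \cite{LuP}. Let $R_t$ be the distance from the root of the rate-$\theta$ walk on the $(\ell+1)$-regular tree. For $1<r<2$ put $g_r(k)=\ell^{-(1-1/r)k}$. The generator multiplies $g_r$ by $\beta_\ell(r)$ away from $0$, and by at most $\beta_\ell(r)$ at $0$. The walk tilted by $g_r$ still drifts outwards, so with positive probability it never returns to $0$. Therefore
$$
ce^{\beta_\ell(r)t}\le\mE g_r(R_t)\le e^{\beta_\ell(r)t}.
$$

On $\Gamma$ we have $H_t=\mE Q_{R_t}$, where $Q_k$ is the transition matrix of $k$ non-backtracking steps. The Ramanujan property gives $\|Q_k-J\|_{2\to2}\le(k+1)\ell^{-k/2}$. By interpolation, $\|Q_k-J\|_{q\to q}\le Cg_r(k)$ for $1<r<q$. Hence $\kappa_q^\Gamma(t)\le Ce^{\beta_\ell(r)t}$, and \eqref{eq:blow} gives $\limsup\beta(q)\le\beta_\ell(r)$.

For $q<r<2$, the radial function $g_r$ has finite $q/(q-1)$-norm on the tree. By H\"older's inequality, the heat kernel of the tree has $q$-norm at least $ce^{\beta_\ell(r)t}$. Projecting a non-negative function to $\Gamma$ does not decrease this norm, so
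$\kappa_q^\Gamma(t)\ge ce^{\beta_\ell(r)t}-n^{1/q-1}$.
Taking $t=\frac12(1-1/q)\log n$ in \eqref{eq:blow} gives $\liminf\beta(q)\ge\beta_\ell(r)$. Let $r\to q$ in both estimates.
\end{proof}

Suppose now that $q_*<2$ and $\sigma(q_*)<\beta_\ell(2)<\sigma(2)$. On $\Gamma[2^n]$, Proposition \ref{prop:dense} gives $p\lambda_2\to\beta_\ell(2)$. On $\Gamma[\lceil\log n\rceil]$ the limit is the common value of $\sigma$ and $\beta_\ell$ at their crossing point in $(q_*,2)$, which lies strictly between $\beta_\ell(2)$ and $\sigma(2)$. These two sequences have the same nonzero eigenvalues and different limiting rates.

The condition holds for $\ell=17$ and equal splitting with $m=99$, since $\sigma(3/2)=-0.6$ and $\sigma(2)=-0.495$. Evaluating the formulas gives the following limits.
\begin{center}
\begin{tabular}{lcc}
network & $\lim p\eta_2/2$ & $\lim p\lambda_2$\\ \hline
complete graph & $-0.495$ & $-0.603$\\
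$\Gamma[2^n]$ & $-0.495$ & $-0.536$\\
$\Gamma[\lceil\log n\rceil]$ & $-0.495$ & $-0.533$
\end{tabular}
\end{center}

\section{Conclusion}

For a fixed splitting rule on vertex-transitive expanders of growing degree, the a.s.\ rate of ratio consensus is obtained by minimizing an explicit function over moment exponents in $[1,2]$. The bound of \cite{G} is the value at the endpoint $2$. We have characterized when this endpoint is optimal, and shown that the supremum of the asymptotic loss is a factor of $2$.

Our error terms are not quantitative. The theorem does not cover bounded degrees, vanishing spectral gaps, or non-transitive networks such as the random geometric graphs simulated in \cite{G}.

\section{Appendix}

\begin{proof}[Proof of Lemma \ref{lem:crude}]
An update acts on $m+1$ coordinates. Its norm and the norm of its inverse are bounded, because $\xi_0$ is bounded below. So $\log\|X\|_r$ changes by at most $C\varrho$, where $\varrho\in[0,1]$ is the share of $\|X\|_r^r$ carried by these coordinates. Each node takes part in messages at rate $m+1$, so $\varrho$ integrates to $m+1$ against the message intensity. Since $e^{\alpha C\varrho}-1\le(e^{\alpha C}-1)\varrho$, Gronwall's inequality gives the claim.
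\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Grow a cluster $U_t$ from a set of at most $m+1$ nodes, adding the recipients whenever a member sends a message. Its size is dominated by a branching process with $m$ births at rate $1$ per member, so its moments are bounded for $t\le\tau$. A given sender reaches a given node at rate at most $m/d$.

It follows that, with probability $1-C_\tau/d$, no member of the cluster of $i$ sends to another member before time $\tau$. Until that happens, column $i$ evolves as $W$. Similarly, two clusters grown from disjoint sets evolve as independent copies until they meet, which happens by time $\tau$ with probability at most $C_\tau/d$. This proves (b) and the first part of (a).

For the second part of (a), let $y_t=\Phi_t|x-x^ie_i|$, with the absolute value taken entrywise. Let $\Xi_t=\sum_{j\in U_t}y_t^j$, where $U_0=\{i\}$. The sum in (a) is at most $\Xi_\tau$, and $\Xi_0=0$. The process $\Xi$ increases only when a node joins or an outsider sends to a member. The average of $y_t$ over any $d$ nodes is at most $\|y_t\|_2/\sqrt d$. By Lemma \ref{lem:crude} and Cauchy--Schwarz,
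$$
\mE\,\Xi_\tau\le\frac{m+1}{\sqrt d}\int_0^\tau\mE\big(|U_t|\,\|y_t\|_2\big)\,dt\le\frac{C_\tau}{\sqrt d}.
$$

For (c), read the messages backwards from time $\tau$. A message changes only the sender's entry of the row $\phi$, replacing $\phi^i$ by $\xi_0\phi^i+\sum_{k\ge1}\xi_k\phi^{j_k}$. The size $N$ of the support is dominated by a Yule process of rate $m$, which gives the moment bound. Messages involving exactly one node of the support produce the transitions of $W'$. Two given nodes take part in a common message at rate at most $C/d$. Hence messages involving two nodes of the support, and births of $W'$ at occupied positions, have total rate at most $CN^2/d$. The coupling therefore fails with probability at most $C_\tau/d$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:LO}]
We may assume that $K$ is large. Greedily form $\lfloor K/2\rfloor$ disjoint groups of indices, each with $\sum_l\|z_l\|_q^2\ge1$. For the signed sum $Z$ of a group, the inequalities of Khintchine and Minkowski give
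$$
\mE\|Z\|_q^q\ge c\sum_j\Big(\sum_l|z_l^j|^2\Big)^{q/2}\ge c\Big(\sum_l\|z_l\|_q^2\Big)^{q/2}\ge c .
$$
By the Kahane--Khintchine and Paley--Zygmund inequalities, $\mP(\|Z\|_q\ge c')\ge c'$ for some $c'>0$. The groups are independent, so except with probability $C/K$ at least $cK$ of the group sums have norm at least $c'$.

Multiply each group sum by a fresh uniform sign, which does not change the law, and condition on the original signs. Kleitman's theorem \cite{Kl} states that for $k$ vectors of norm at least $c'$ in a normed space, at most $\binom k{\lfloor k/2\rfloor}$ of their $2^k$ signed sums lie in any open ball of radius $c'$. This gives the bound $C/\sqrt K$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{G} B. Gerencs\'er, ``Computable convergence rate bound for ratio consensus algorithms,'' \emph{IEEE Control Syst. Lett.}, vol. 6, pp. 3307--3312, 2022; arXiv:2104.04802.

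\bibitem{KDG} D. Kempe, A. Dobra, and J. Gehrke, ``Gossip-based computation of aggregate information,'' in \emph{Proc. FOCS}, pp. 482--491, 2003.

\bibitem{BBTTV} F. B\'en\'ezit, V. Blondel, P. Thiran, J. Tsitsiklis, and M. Vetterli, ``Weighted gossip: Distributed averaging using non-doubly stochastic matrices,'' in \emph{Proc. ISIT}, pp. 1753--1757, 2010.

\bibitem{GG} B. Gerencs\'er and L. Gerencs\'er, ``Tight bounds on the convergence rate of generalized ratio consensus algorithms,'' \emph{IEEE Trans. Automat. Control}, vol. 67, pp. 1669--1684, 2022.

\bibitem{TB} J. Tsitsiklis and V. Blondel, ``The Lyapunov exponent and joint spectral radius of pairs of matrices are hard---when not impossible---to compute and to approximate,'' \emph{Math. Control Signals Systems}, vol. 10, pp. 31--40, 1997.

\bibitem{ICH} F. Iutzeler, P. Ciblat, and W. Hachem, ``Analysis of sum-weight-like algorithms for averaging in wireless sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol. 61, pp. 2802--2814, 2013.

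\bibitem{GK1} B. Gerencs\'er and M. Kornyik, ``Low complexity convergence rate bounds for the synchronous gossip subclass of push-sum algorithms,'' arXiv:2307.06157, 2023.

\bibitem{GK2} B. Gerencs\'er and M. Kornyik, ``On convergence rate bounds for Markovian push-sum algorithms,'' arXiv:2611.30824, 2026.

\bibitem{CD} J. Cook and B. Derrida, ``Lyapunov exponents of large, sparse random matrices and the problem of directed polymers with complex random weights,'' \emph{J. Stat. Phys.}, vol. 61, pp. 961--986, 1990.

\bibitem{BL} F. Bassetti and L. Ladelli, ``Self-similar solutions in one-dimensional kinetic models: A probabilistic view,'' \emph{Ann. Appl. Probab.}, vol. 22, pp. 1928--1961, 2012.

\bibitem{BKM} D. Buraczewski, K. Kolesko, and M. Meiners, ``Self-similar solutions to kinetic-type evolution equations: beyond the boundary case,'' arXiv:1909.00459, 2019.

\bibitem{CDSZ} S. Chatterjee, P. Diaconis, A. Sly, and L. Zhang, ``A phase transition for repeated averages,'' \emph{Ann. Probab.}, vol. 50, pp. 1--17, 2022.

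\bibitem{CQS} P. Caputo, M. Quattropani, and F. Sau, ``$L^2$-cutoff for the averaging process on random regular graphs,'' arXiv:2603.00705, 2026.

\bibitem{vBE} B. von Bahr and C.-G. Esseen, ``Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$,'' \emph{Ann. Math. Statist.}, vol. 36, pp. 299--303, 1965.

\bibitem{Bertoin} J. Bertoin, ``The asymptotic behavior of fragmentation processes,'' \emph{J. Eur. Math. Soc.}, vol. 5, pp. 395--416, 2003.

\bibitem{BG} J. B\'erard and J.-B. Gou\'er\'e, ``Brunet--Derrida behavior of branching-selection particle systems on the line,'' \emph{Comm. Math. Phys.}, vol. 298, pp. 323--342, 2010.

\bibitem{LP} G. Last and M. Penrose, \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{LPS} A. Lubotzky, R. Phillips, and P. Sarnak, ``Ramanujan graphs,'' \emph{Combinatorica}, vol. 8, pp. 261--277, 1988.

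\bibitem{LuP} E. Lubetzky and Y. Peres, ``Cutoff on all Ramanujan graphs,'' \emph{Geom. Funct. Anal.}, vol. 26, pp. 1190--1216, 2016.

\bibitem{Kl} D. Kleitman, ``On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors,'' \emph{Adv. Math.}, vol. 5, pp. 155--157, 1970.

\end{thebibliography}

\end{document}
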